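\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\tE}{{\theta^{\mathrm E}}}
\newcommand{\tb}{{\bar\theta}}
\newcommand{\that}{{\hat\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\hel}{hel}
\DeclareMathOperator{\subopt}{SubOpt}
\DeclareMathOperator{\Err}{Err}

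\title{Optimal Rates for Transferable Rewards in\\ Active Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active Inverse Reinforcement Learning (IRL), a learner chooses under which of $K$ dynamics an expert demonstrates, and must return a reward that is good under all of them. For $d$ identifiable parameters, $N$ demonstrations and inverse temperature $\eta$, the best known transfer error is $\tilde O(d_\star d/N)$ after a warm-up, where $d_\star\ge d/\eta$ can be exponentially large in $\eta$. Under the same warm-up condition, we obtain $O(d\min\{d,\log 2K\}/(\eta N))$ at constant confidence. More precisely, we attain an instance-dependent rate that no adaptive learner can improve asymptotically by more than an absolute constant. We also give a guarantee that needs no warm-up, of order $(d+K+(dK)^{2/3})/N$ up to logarithms and a scale factor, and prove that such a guarantee must be linear in $K$.
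\end{abstract}

\section{Introduction}

A reward inferred by Inverse Reinforcement Learning (IRL) is useful to the extent that it still produces good behavior when the environment changes. Demonstrations from one environment leave part of the reward undetermined, and demonstrations from several can resolve this ambiguity \cite{cao,rolland}. When each demonstration is expensive, the learner has to decide where to request it.

Villin et al.\ \cite{villin} gave the first sample complexity guarantee for this decision. Their learner visits the $K$ available dynamics in turn during a warm-up and then selects greedily. After $n$ rounds of $m$ demonstrations, their main theorem \cite[Theorem~3.6]{villin} bounds the worst suboptimality over the dynamics, with probability $1-\delta$, by a constant times
\begin{equation}\label{eq:old}
\frac{d_\star\,d\,\log(nm)\log(\eta d_\star nm/\delta)}{nm}.
\end{equation}
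Here $d$ is the identifiable dimension, $\eta$ is the inverse temperature, and $d_\star\ge d/\eta$ is an effective dimension. The bound is at least quadratic in $d$. It restricts $m$, is silent until the warm-up has ended, and comes with no lower bound. We therefore ask:
\begin{center}
\emph{What is the best possible transfer error, and what can be guaranteed without a warm-up?}
\end{center}

\textbf{Contributions.}
\begin{enumerate}
\item Under the hypotheses of \eqref{eq:old}, we obtain the error
\begin{equation}\label{eq:new}
O\Big(\frac{\bar\rho}{\eta nm}\Big),\qquad
\bar\rho:=d+\min\{d,K\}\Big(\min\{d,\log K\}+\log\frac1\delta\Big)
\end{equation}
(Theorem~\ref{thm:main}). This improves \eqref{eq:old} for every $K$, and by a factor of order at least $d$ when $K$ is polynomial in $d$. The theorem also allows any $m$ and a warm-up condition free of $d_\star$.
\item We deduce \eqref{eq:new} from a sharper instance-dependent bound. A local minimax lower bound matches it for every family of dynamics (Theorem~\ref{thm:lower}), and $\bar\rho$ is its worst-case order for all $d$, $K$ and $\delta$ (Proposition~\ref{prop:rho}).
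\item We give a second algorithm whose guarantee has no warm-up or eigenvalue condition (Theorem~\ref{thm:global}). Its additive term in $K$ is necessary (Theorem~\ref{thm:needle}), so no learner satisfies \eqref{eq:old} at all budgets.
\end{enumerate}

\section{Problem formulation}

\textbf{Notations.} We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm v_M^2=v^\top Mv$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. Throughout, $Z\sim\mathcal N(0,I_d)$ and $\delta\in(0,1/4]$.

\textbf{Regularized MDPs.} We use the model of \cite{villin}. The state and action spaces are finite and the horizon is $H$. Dynamics $P$ consist of an initial distribution and a transition kernel. For a reward $r$, let
\[
V_P^\pi(r)=\E_P^\pi\sum_{h=1}^H\big(r(s_h,a_h)-\eta^{-1}\log\pi_h(a_h\mid s_h)\big).
\]
Its maximum is $V_P^\star(r)$, attained by the softmax policy $\pi_P(r)$, whose trajectory law is $p_P^r$.

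\textbf{Setting.} The learner knows a family $\cP$ of $K$ dynamics. In each of $n$ rounds it picks some $P\in\cP$, possibly at random and using past data. It then receives $m$ independent trajectories from $p_P^{r^{\mathrm E}}$, where $r^{\mathrm E}$ is the unknown expert reward.

\textbf{Objective.} The returned reward $r$ is judged by
\[
\Err(r)=\max_{P\in\cP}\subopt(r,P),\qquad
\subopt(r,P)=V_P^\star(r^{\mathrm E})-V_P^{\pi_P(r)}(r^{\mathrm E}).
\]

\begin{assumption}[Linear rewards]
We have $r^{\mathrm E}=\ip\tE\phi$ for known features with $\norm{\phi(s,a)}\le B_\phi$ and some $\tE\in\Theta=\{\theta:\norm\theta\le B_\theta\}$.
\end{assumption}
This assumption is in force throughout. We identify $\theta$ with the reward $\ip\theta\phi$ and set
\[
R=\eta H(H+1)B_\phi,\qquad b=1+2RB_\theta .
\]

\textbf{Information.} Let $\E_P^\theta$ be the expectation under $p_P^\theta$. Put $\phi(\tau)=\sum_h\phi(s_h,a_h)$ and $\phi_P(\theta)=\E_P^\theta\phi(\tau)$. Let $\Phi_h^\theta(s)$ be the expected sum of features from step $h$ on under $\pi_P(\theta)$, given $s_h=s$, with $\Phi_{H+1}^\theta=0$. The feature advantage and the information of $P$ are
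\[
A_P^\theta(\tau)=\sum_{h=1}^H\big(\phi(s_h,a_h)+\E[\Phi_{h+1}^\theta(s_{h+1})\mid s_h,a_h]-\Phi_h^\theta(s_h)\big),
\qquad \cH_P(\theta)=\nabla^2V_P^\star(\theta).
\]
A \emph{design} is a probability vector $w$ on $\cP$, and $\cH_w=\sum_Pw_P\cH_P$.

\textbf{Normalizations.} The subspace $U=\sum_P\operatorname{im}\cH_P(\theta)$ does not depend on $\theta$, and the laws $p_P^\theta$ depend only on the projection of $\theta$ onto $U$ \cite[Proposition~B.5]{villin}. We project features and parameters onto $U$ and take $U=\R^d$ with $d\ge1$. Thus our $d$ is the $d_U$ of \cite{villin}. Replacing $(\eta,\phi)$ by $(1,\eta\phi)$ preserves all trajectory laws, $R$ and $b$, and multiplies $V_P^\star$, $\cH_P$ and $\Err$ by $\eta$. We may therefore take $\eta=1$ when convenient.

\section{Learning transferable rewards at the optimal rate}

Algorithm~\ref{alg:main} spends half of its budget on a rough \emph{pilot} estimate $\tb$. It then commits to all remaining queries at once and estimates the reward from the new data. We describe the estimator in Section~\ref{sec:est}, the queries in Section~\ref{sec:sel}, and the guarantees in Section~\ref{sec:transfer}.

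\begin{algorithm}[ht]
\caption{Two-phase active IRL}\label{alg:main}
\begin{algorithmic}[1]
\STATE Query $\cP$ round-robin for $n_0=\lfloor n/2\rfloor$ rounds and compute $\tb$ (Lemma~\ref{lem:pilot}).
\STATE Choose dynamics for the other $n_1=n-n_0$ rounds so that \eqref{eq:round} holds, and query them.
\STATE Return the minimizer $\that$ of \eqref{eq:loss}, computed on these $n_1m$ trajectories.
\end{algorithmic}
\end{algorithm}

\subsection{Reward estimation}\label{sec:est}

Proofs for this section are in Appendix~\ref{app:est}.

\textbf{Pilot.} Let $\lambda$ be the least eigenvalue of the sum of $\cH_P(\tE)$ over the $n_0$ warm-up rounds. The effective dimension in \eqref{eq:old} is $d_\star=d\max_P\norm{\cH_P(\tE)^{\dagger/2}\Sigma_P\cH_P(\tE)^{\dagger/2}}$, where $\Sigma_P$ is the covariance of $\phi(\tau)$ under the expert. We accept either of two warm-up conditions:
\begin{align}
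\lambda&\ge\frac{32R^2d_\star}{(1-e^{-1})^2m}\log\frac{3\eta d_\star nm}{\delta},\tag{W1}\label{W1}\\
\lambda&\ge\frac{64R^2}{\eta m}\Big(d\log(ebnm)+\log\frac1\delta\Big).\tag{W2}\label{W2}
\end{align}
Condition \eqref{W1} is the hypothesis $n\ge2n_\delta$ of \cite{villin}. Their bound \eqref{eq:old} assumes it together with $m\le\eta d_\star H^2$.

\begin{lemma}\label{lem:pilot}
Under \eqref{W1}, let $\tb$ be the min-max IRL estimate of \cite{villin} on the warm-up data. Under \eqref{W2}, let it be a maximum likelihood estimate over $\Theta$. In both cases, $R\norm{\tb-\tE}\le1$ with probability at least $1-\delta$.
\end{lemma}

\textbf{Variance-reduced loss.} The factor $d_\star$ arises because $\phi(\tau)$ fluctuates with the random states as well as with the expert's choices. This can be very costly. Take $H=d=\tE=1$, two actions and two equally likely initial states. Give one state-action pair the feature $1$ and the others the feature $0$. Then $\Sigma_P\ge3/16$ and $\cH_P(\tE)\le\eta e^{-\eta}/2$, so $\eta d_\star\ge3e^\eta/8$.

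We replace $\phi(\tau)$ by $\phi_P(\tb)+A_P^\tb(\tau)$, which has the same mean under every policy. Given trajectories $\tau_1,\dots,\tau_N$ from dynamics $P_1,\dots,P_N$, we minimize the convex loss
\begin{equation}\label{eq:loss}
L(\theta)=\sum_{i=1}^N\Big(V_{P_i}^\star(\theta)-\ip\theta{\phi_{P_i}(\tb)+A_{P_i}^\tb(\tau_i)}\Big)
\quad\text{over}\quad \{\theta:R\norm{\theta-\tb}\le17\}.
\end{equation}

\textbf{Gaussian behavior of the error.} A confidence ellipsoid allows the entire $d$-dimensional error to point in the direction that is worst for a given $P$. A Gaussian error with covariance $G^{-1}$ rarely does so. Its effect on transfer is measured by
\[
\Psi(G,\theta)=\E\max_{P\in\cP}\norm{G^{-1/2}Z}^2_{\cH_P(\theta)}
+\log\frac1\delta\,\max_{P\in\cP}\norm{G^{-1/2}\cH_P(\theta)G^{-1/2}},
\]
with $\Psi=\infty$ for singular $G$. Our estimator matches this benchmark at the information level that the warm-up already requires.

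\begin{lemma}\label{lem:est}
Fix $P_1,\dots,P_N\in\cP$ and $\tb$ with $R\norm{\tb-\tE}\le1$, and let the expert trajectories $\tau_i$ be independent. Suppose that $G=\sum_i\cH_{P_i}(\tE)$ satisfies $\eta\lambda_{\min}(G)\ge R^2(d+\log(1/\delta))$. Then, with probability at least $1-3\delta$, the minimizer of \eqref{eq:loss} satisfies $\Err(\that)\lesssim\Psi(G,\tE)/\eta$.
\end{lemma}
\begin{proof}[Proof sketch]
After truncation, the linear part of the error is sub-Gaussian and can be compared with $G^{-1/2}Z$. Self-concordance alone would control the nonlinear part only with $d$ times more information. We bound it by a fourth-moment seminorm of the linear part, to which the same Gaussian comparison applies.
\end{proof}

\subsection{Dynamics selection}\label{sec:sel}

Proofs for this section are in Appendix~\ref{app:sel}. Lemma~\ref{lem:est} suggests the complexity measure
\[
\rho(\theta)=\inf_w\Psi(\cH_w(\theta),\theta).
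\]

\begin{proposition}\label{prop:rho}
For every family $\cP$ and every $\theta$, we have $d\le\rho(\theta)\lesssim\bar\rho$. For all $d$, $K$ and $\delta$, some family of deterministic dynamics with $H=1$ has $\rho(0)\gtrsim\bar\rho$.
\end{proposition}

\textbf{Design.} We use $w=(w^\star+w^0+w^{\mathrm D})/3$, where
\begin{itemize}
\item $w^\star$ satisfies $\Psi(\cH_{w^\star}(\tb),\tb)\le2\rho(\tb)$, and determines the rate;
\item $w^0$ lists the frequencies of the warm-up queries, and secures the hypothesis of Lemma~\ref{lem:est};
\item $w^{\mathrm D}$ maximizes $\log\det\cH_{w}(\tb)$ over designs, and makes rounding possible even if $n\ll K$.
\end{itemize}

\begin{lemma}\label{lem:round}
If $n_1\ge24d\log(2d)$, then with probability at least $1/2$, independent draws $Q_1,\dots,Q_{n_1}$ from $w$ satisfy
\begin{equation}\label{eq:round}
\sum_{k=1}^{n_1}\cH_{Q_k}(\tb)\succeq\frac{n_1}2\,\cH_w(\tb).
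\end{equation}
\end{lemma}
Checking \eqref{eq:round} needs no demonstrations, so the learner redraws until it holds.

\subsection{Transfer guarantees}\label{sec:transfer}

We can now state the main result and its converse. Proofs are in Appendix~\ref{app:transfer}.

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $n\ge48d\log(2d)$. Assume \eqref{W1} or \eqref{W2}, and use the corresponding pilot. With probability at least $1-4\delta$, Algorithm~\ref{alg:main} returns $\that$ with
\[
\Err(\that)\;\lesssim\;\frac{\rho(\tE)}{\eta nm}\;\lesssim\;
\frac{d+\min\{d,K\}\big(\min\{d,\log K\}+\log(1/\delta)\big)}{\eta nm}.
\]
If \eqref{W1} holds and $m\le\eta d_\star H^2$, the condition $n\ge48d\log(2d)$ holds automatically.
\end{theorem}
\begin{proof}[Proof sketch]
Informations at $\tb$ and $\tE$ agree up to a factor $e$. Hence \eqref{eq:round} gives both the eigenvalue condition of Lemma~\ref{lem:est} and $\Psi(G,\tE)\lesssim\rho(\tE)/(nm)$.
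\end{proof}

The theorem thus applies whenever \eqref{eq:old} does, with failure probability $4\delta$ in place of $\delta$. In units of $1/(\eta nm)$, the bound \eqref{eq:old} is at least $d^2\log(nm)\log(dnm/\delta)$. Ours is $O(d^2+d\log(1/\delta))$ for arbitrary $K$, and it is also $O(d\log(K/\delta))$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix any $\cP$, $\phi$, $\eta$ and $\delta$, an interior point $\theta_0$ of $\Theta$, and a neighborhood $O\subseteq\Theta$ of $\theta_0$. For all sufficiently large $nm$ and every learner, whose output $\hat r$ need not be linear, there is $\tE\in O$ such that
\[
\pr\Big(\Err(\hat r)\ge\frac{c\,\rho(\theta_0)}{\eta nm}\Big)>\delta .
\]
\end{theorem}
\begin{proof}[Proof sketch]
Under a Gaussian prior of width $(nm)^{-1/2}$, the posterior is nearly Gaussian. Its precision is proportional to the information of some design, however the queries were chosen. Anderson's inequality then limits the accuracy of every estimate.
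\end{proof}

Rescaling $\delta$ by a constant changes $\rho$ by at most a constant factor. So $\rho/(\eta nm)$ is the local minimax rate of every instance, with deterministic or stochastic dynamics, and one round of adaptivity attains it.

\section{Learning transferable rewards without a warm-up}\label{sec:global}

Conditions \eqref{W1} and \eqref{W2} can require arbitrarily many rounds when some direction is barely identifiable. Villin et al.\ point to the warm-up as a gap between their theory and their experiments. We now give a guarantee that does not involve $\lambda$. Proofs are in Appendix~\ref{app:global}.

\textbf{Fit, test and retire.} Algorithm~\ref{alg:halve} fits one reward to the pooled data of the active dynamics, tests it under each of them, and retires the better half. Pooling already controls most directions, so each test has to examine only a few. We state the algorithm for $\eta=1$, with parameters
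\begin{gather*}
J=\lfloor\log_2K\rfloor+1,\qquad \ell=\lceil2\cdot10^5\log(4K/\delta)\rceil,\qquad \kappa=\Big\lfloor\frac{nm}{8JK\ell}\Big\rfloor,\\
\alpha=\frac{16J\big(d\log(ebnm)+\log(2J/\delta)\big)}{nm},\qquad
\eps=\max\Big\{\alpha,\ \frac1\kappa,\ \Big(\frac{d\alpha}{\kappa^2}\Big)^{1/3}\Big\}.
\end{gather*}
If $\kappa=0$, or if the last line is infeasible, it returns $0$.

\begin{algorithm}[ht]
\caption{Active IRL by successive halving}\label{alg:halve}
\begin{algorithmic}[1]
\STATE $\cQ\gets\cP$
\WHILE{$\cQ\ne\emptyset$}
\STATE For each $P\in\cQ$, collect a training set and a test set of $\lceil n/(4J|\cQ|)\rceil$ rounds each.
\STATE Let $\tb$ maximize the likelihood of these training sets over $\Theta$. Put $\bar\cH=|\cQ|^{-1}\sum_{Q\in\cQ}\cH_Q(\tb)$.
\FOR{$P\in\cQ$}
\STATE Set $\tb_P=\tb$, $M_P=\cH_P(\tb)+(\eps/\alpha)\bar\cH+4R^2\eps I$ and $Y(\tau)=M_P^{-1/2}A_P^\tb(\tau)$.
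\STATE Form $\ell$ pairs of blocks of $\kappa$ test trajectories, all disjoint. For each pair, with block averages $\bar Y$ and $\bar Y'$, compute $\mathsf T=\ip{\bar Y}{\bar Y'}+\norm{\bar Y}/(\kappa\sqrt\eps)$.
\STATE Score $P$ by the fraction of pairs with $\mathsf T>5\cdot10^4\eps$.
\ENDFOR
\STATE Remove from $\cQ$ the $\lceil|\cQ|/2\rceil$ dynamics of lowest score.
\ENDWHILE
\STATE Return $\that\in\Theta$ with $\norm{\that-\tb_P}_{M_P}\le253b\sqrt\eps$ and $\norm{\phi_P(\that)-\phi_P(\tb_P)}_{M_P^{-1}}\le250\sqrt\eps$ for all $P\in\cP$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:global}
Let $m\ge1$ and $n\ge8K$. Algorithm~\ref{alg:halve} uses at most $n$ rounds and, with probability at least $1-\delta$,
\[
\Err(\that)\lesssim\frac b\eta\cdot\frac{d+K+(dK)^{2/3}}{nm}\,\log(2K)\log\frac{4bKnm}{\delta}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
The statistic $\mathsf T$ estimates $\norm{\phi_P(\tE)-\phi_P(\tb)}^2_{M_P^{-1}}$. For half of the active dynamics, this quantity is $O(\eps)$ and $Y$ has effective dimension $O(d\alpha/\eps)$. Confirming this costs $\sqrt{d\alpha/\eps}/\eps$ samples, which explains the exponent $2/3$. Conversely, a large value is detected whatever the variance of $Y$.
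\end{proof}

The factor $b/\eta=1/\eta+2H(H+1)B_\phi B_\theta$ stays bounded as $\eta$ grows. Since $\Err\le b/\eta$ on $\Theta$, the condition $n\ge8K$ is immaterial for $m=1$. For $K\le d^2$, the dependence on $d$ is at most the quadratic one of \eqref{eq:old}. For larger $K$, the term $bK/\eta$ dominates, and the next result shows that it is needed already for $H=1$.

\begin{theorem}\label{thm:needle}
Let $K\ge16$ and $\eta B_\phi B_\theta\ge8\log K$. For all $n$ and $m$, there are $K$ dynamics with $H=1$ and $d\le16\log K+2$ such that every learner has, for some $\tE\in\Theta$,
\[
\pr\Big(\Err(\hat r)\ge\frac{B_\phi B_\theta}{32}\min\Big\{1,\frac K{8nm}\Big\}\Big)>\frac12 .
\]
If $nm\le K/8$, the dynamics are deterministic.
\end{theorem}

Deterministic dynamics have $d_\star=d/\eta$. At $m=1$ and $n=\lfloor K/8\rfloor$, the expression \eqref{eq:old} is therefore $O(\log^4K/(\eta K))$ for fixed $\delta$, while the error is at least $\log K/(4\eta)$. No selection rule can achieve \eqref{eq:old} or \eqref{eq:new} without some warm-up hypothesis.

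\section{Related Work}

\textbf{Active IRL.} The closest work is \cite{villin}, from which we take the model, the round-robin warm-up and the pilot under \eqref{W1}. Choosing environments for IRL was studied earlier in \cite{amin,buening}. For a single dynamics, Schlaginhaufen and Kamgarpour \cite{sk} prove fast rates and, in the deterministic case, a local minimax lower bound. The derivative formulas and the return decomposition behind \eqref{eq:loss} are theirs.

\textbf{Experimental design.} Two-stage designs for likelihood models are analyzed in \cite{chaudhuri} for an averaged loss. Gaussian-width criteria such as $\Psi$ come from linear bandits \cite{katz,maiti}, and D-optimal designs go back to \cite{kw}. For logistic regression, Jun et al.\ \cite{jun} prove dimension-free confidence intervals once all leverages are below about $1/d$. These give rates of order $d\log(K/\delta)/n$ when each dynamics is a single binary choice. Their proof takes a union bound over covariates, which here would range over trajectories. Our fourth-moment argument avoids this and covers stochastic dynamics. The construction in Theorem~\ref{thm:needle} follows hard instances for logistic bandits \cite{dong,jun}. Gaussian posterior approximations for adaptive data are studied in \cite{du}; we prove the version that we need.

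\textbf{Learning from several distributions.} Successive halving is the scheme of Blum et al.\ \cite{blum} for collaborative PAC learning. Their labels are noiseless, so a model is easy to test. Hanashiro et al.\ \cite{hanashiro} show that testing becomes the bottleneck under label noise. We use the classical split-sample estimate of a squared mean, in a metric supplied by the pooled data.

\section{Conclusion}

We determined the local minimax transfer error of active IRL up to an absolute constant, and attained it under the warm-up condition of \cite{villin}. Without a warm-up, a fast rate is still possible, at a necessary additive cost in the number of dynamics.

\textbf{Limitations and future work.} Theorem~\ref{thm:lower} is asymptotic, whereas the upper bounds hold at finite budgets. We do not know whether the term $(dK)^{2/3}$ in Theorem~\ref{thm:global} is needed. It matters only for $\sqrt d<K<d^2$, where it costs at most a factor $d^{1/3}$. We do not claim that this theorem has the best dependence on $H$. Our absolute constants are large and we ran no experiments. Finally, maximum likelihood and the last line of Algorithm~\ref{alg:halve} can be nonconvex problems.

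\appendix

\section{Notations and Preliminaries}

We take $\eta=1$ in all proofs except that of Theorem~\ref{thm:needle}. For two laws, let $\hel^2(p,q)=\sum_\tau(\sqrt{p(\tau)}-\sqrt{q(\tau)})^2$, which is at most $\KL(p\|q)$. We write
\[
\hel_P(\theta,\theta')=\hel(p_P^\theta,p_P^{\theta'}),\qquad
D_P(\theta,\theta')=\ip{\theta-\theta'}{\phi_P(\theta)-\phi_P(\theta')}.
\]

\subsection{Cited results}

\textbf{Regularized MDPs.} Let $\theta,\theta'\in\R^d$ and $a=R\norm{\theta-\theta'}$. Note that $1+a\le b$ if $\theta,\theta'\in\Theta$. By \cite[Lemmas~B.1, B.6 and B.7]{villin}, which build on \cite{sk}, we have $\nabla V_P^\star=\phi_P$, $\norm{A_P^\theta}\le R$, and
\begin{gather}
\cH_P(\theta)=\E_P^\theta[A_P^\theta(A_P^\theta)^\top],\qquad
D^3V_P^\star(\theta)[u,u,v]=\E_P^\theta[\ip u{A_P^\theta}^2\ip v{A_P^\theta}],\label{eq:deriv}\\
e^{-a}\cH_P(\theta')\preceq\cH_P(\theta)\preceq e^a\cH_P(\theta').\label{eq:stab}
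\end{gather}
The optimal policy satisfies $\log\pi_h=Q_h-V_h$, in terms of the soft optimal values. Differentiating gives $\nabla_\theta\log p_P^\theta=A_P^\theta$, and so
\begin{equation}\label{eq:ratio}
|\log(p_P^\theta/p_P^{\theta'})|\le a
\end{equation}
on the common support. Summing the same identity along a trajectory and taking expectations gives
\begin{equation}\label{eq:kl}
\subopt(r,P)=\KL(p_P^r\|p_P^\tE),\qquad
\KL(p_P^\theta\|p_P^{\theta'})=V_P^\star(\theta')-V_P^\star(\theta)-\ip{\theta'-\theta}{\phi_P(\theta)}.
\end{equation}
In particular $D_P$ is the sum of the two KL divergences, and $\subopt(\theta,P)\le D_P(\theta,\tE)$.

\textbf{Probability.} Besides the Bernstein, Hoeffding and Gaussian concentration inequalities, we use the following.
\begin{itemize}
\item[(T1)] Talagrand's comparison theorem, in the form of \cite[Theorem~4.1]{liaw}. Suppose $\pr(|\ip vX|>t)\le2e^{-t^2/37}$ for all unit $v$ and $t>0$. Let $f$ be a seminorm and $\sigma_f=\max_{\norm x=1}f(x)$. Then $f(X)\lesssim\E f(Z)+\sigma_f\sqrt{\log(1/\delta)}$ with probability at least $1-\delta$.
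\item[(T2)] Burkholder's inequality \cite{burkholder}. The sum of a fixed subset of the increments of a real martingale has $L^4$ norm at most three times that of its final value.
\item[(T3)] The matrix Chernoff bound \cite{tropp}. For $n$ independent $d\times d$ matrices $0\preceq W_k\preceq\gamma I$ with mean $I$, we have $\pr(\lambda_{\min}(\sum_kW_k)\le n/2)\le de^{-n/(8\gamma)}$.
\item[(T4)] Anderson's inequality \cite{anderson}. Among the translates of a symmetric convex set, the set itself has the largest measure under a centered Gaussian.
\item[(T5)] Feige's inequality \cite{feige}. If $X$ is a sum of independent nonnegative variables with means at most $1$, then $\pr(X<\E X+1)\ge1/13$.
\end{itemize}

\subsection{Supporting lemmas}

In the next two lemmas, $a=R\norm{\theta-\theta'}$.

\begin{lemma}[Advantages]\label{lem:adv}
For all $P$ and $v$,
\[
\E_P^{\theta'}A_P^\theta=\phi_P(\theta')-\phi_P(\theta),\qquad
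\E_P^{\theta'}\ip v{A_P^{\theta'}}^4\le81e^a\,\E_P^\theta\ip v{A_P^\theta}^4,\qquad
\tr\cH_P(\theta)\le H^2B_\phi^2 .
\]
\end{lemma}
\begin{proof}
Let $\Xi^\theta=\sum_{h=1}^H(\Phi_h^\theta(s_h)-\E[\Phi_h^\theta(s_h)\mid s_{h-1},a_{h-1}])$, where the expectation for $h=1$ is over the initial state. Telescoping gives $\phi(\tau)=\phi_P(\theta)+A_P^\theta+\Xi^\theta$. Using this at $\theta$ and $\theta'$,
\[
A_P^\theta=\big(\phi_P(\theta')-\phi_P(\theta)\big)+A_P^{\theta'}+(\Xi^{\theta'}-\Xi^\theta).
\]
Reveal $s_1,a_1,s_2,\dots$ one at a time under $p_P^{\theta'}$. The terms of $A_P^{\theta'}$ are martingale increments at the action steps, and those of $\Xi^{\theta'}-\Xi^\theta$ are martingale increments at the state steps. This proves the first claim. By (T2), $\E_P^{\theta'}\ip v{A_P^{\theta'}}^4\le81\,\E_P^{\theta'}\ip v{A_P^\theta}^4$, and \eqref{eq:ratio} gives the second. Finally, $A_P^\theta$ and $\Xi^\theta$ are centered and orthogonal under $p_P^\theta$, so $\E_P^\theta\norm{A_P^\theta}^2\le\E_P^\theta\norm{\phi(\tau)}^2\le H^2B_\phi^2$.
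\end{proof}

\begin{lemma}[Hellinger distance and curvature]\label{lem:hel}
We have
\[
\norm{\theta-\theta'}^2_{\cH_P(\theta)}\le(1+a)D_P(\theta,\theta')\le4(1+a)^2\hel_P^2(\theta,\theta').
\]
\end{lemma}
\begin{proof}
With $u=\theta'-\theta$, we have $D_P=\int_0^1\norm u^2_{\cH_P(\theta+tu)}\,dt$. The first inequality follows from \eqref{eq:stab} and $\int_0^1e^{-at}dt\ge1/(1+a)$. For $p,q>0$ and $x=\log(p/q)\neq0$,
\[
(p-q)x=(\sqrt p-\sqrt q)^2\,x\coth(x/4)\le(4+|x|)(\sqrt p-\sqrt q)^2 .
\]
Summing over trajectories and using \eqref{eq:ratio} gives $D_P\le(4+a)\hel_P^2$.
\end{proof}

The next bound is standard (see, e.g., \cite{foster}); we prove it to fix constants.

\begin{lemma}[Maximum likelihood]\label{lem:mle}
Let $\tb$ maximize over $\Theta$ the likelihood of independent expert trajectories from fixed $P_1,\dots,P_N$. With probability at least $1-\delta$,
\[
\sum_i\hel_{P_i}^2(\tb,\tE)\le4d\log(ebN)+4\log(1/\delta).
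\]
\end{lemma}
\begin{proof}
Let $\mathcal M\subset\Theta$ be a $1/(RN)$-net of size at most $(bN)^d$, and let $\Lambda(\theta)$ be the likelihood ratio of $\theta$ to $\tE$. Then $\E\sqrt{\Lambda(\theta)}=\prod_i(1-\frac12\hel_{P_i}^2(\theta,\tE))$. By Markov's inequality, with probability at least $1-\delta$, every $\theta\in\mathcal M$ satisfies
\[
\sum_i\hel_{P_i}^2(\theta,\tE)\le-\log\Lambda(\theta)+2\log(|\mathcal M|/\delta).
\]
For the net point $\theta$ nearest to $\tb$, \eqref{eq:ratio} gives $\log\Lambda(\theta)\ge-1$ and $\hel_{P_i}^2(\theta,\tb)\le1/N$. By the triangle inequality, the sum in the statement is at most $4+4\log(|\mathcal M|/\delta)$.
\end{proof}

\section{Proofs of Section~\ref{sec:est}}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $a=R\norm{\tb-\tE}$. Under \eqref{W1}, \cite[Lemma~3.1]{villin} states that with probability at least $1-\delta$, the squared error in the norm of the warm-up information is at most $16d_\star\log(3d_\star n_0m/\delta)/((1-e^{-1})^2m)$. This is at most $\lambda/(2R^2)$, so $a^2\le1/2$.

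Under \eqref{W2}, Lemmas~\ref{lem:hel} and~\ref{lem:mle} give, with probability at least $1-\delta$,
\[
m\lambda a^2/R^2\le16(1+a)^2\big(d\log(ebnm)+\log(1/\delta)\big).
\]
Hence $4a^2\le(1+a)^2$, that is, $a\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Put $d_\delta=d+\log(1/\delta)$ and $\xi=R/\sqrt{\lambda_{\min}(G)}\le d_\delta^{-1/2}$. Define
\[
X=G^{-1/2}\sum_i\big(A_{P_i}^\tb(\tau_i)-\E_{P_i}^\tE A_{P_i}^\tb\big),\qquad u=G^{-1/2}X,\qquad \theta^\circ=\tE+u .
\]
By Lemma~\ref{lem:adv},
\begin{equation}\label{eq:grad}
\nabla L(\theta)=\sum_i\big(\phi_{P_i}(\theta)-\phi_{P_i}(\tE)\big)-Gu .
\end{equation}

\emph{Step 1 (truncation).} The summands of $X$ are independent and centered, with norm at most $2\xi$. By \eqref{eq:ratio} and \eqref{eq:stab}, the second moment of $A_P^\tb$ under the expert is at most $e\cH_P(\tb)\preceq e^2\cH_P(\tE)$. So $\E XX^\top\preceq e^2I$, and Bernstein's inequality gives, for unit $v$,
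\[
\pr(|\ip vX|>t)\le2\exp\Big(-\frac{t^2}{2e^2+4\xi t/3}\Big).
\]
Apply this with $t=8\sqrt{d_\delta}$ on a $1/2$-net of the sphere of size at most $5^d$. The event $\mathcal E=\{\norm X\le16\sqrt{d_\delta}\}$ then fails with probability at most $10^de^{-2.5d_\delta}\le\delta$. For $t\le16\sqrt{d_\delta}$ the denominator above is at most $37$, so $X\mathbf 1_{\mathcal E}$ satisfies the hypothesis of (T1). On $\mathcal E$ we have $R\norm u\le\xi\norm X\le16$, so $\theta^\circ$ is feasible in \eqref{eq:loss}.

\emph{Step 2 (two seminorms).} Define the deterministic seminorms
\[
f(x)=\max_P\norm{G^{-1/2}x}_{\cH_P(\tE)},\qquad
g(x)=\Big(\sum_i\E_{P_i}^\tE\ip x{G^{-1/2}A_{P_i}^\tE}^4\Big)^{1/4}.
\]
Then $\Psi(G,\tE)=\E f(Z)^2+\sigma_f^2\log(1/\delta)$. The vectors $G^{-1/2}A_{P_i}^\tE$ have norm at most $\xi$, and their second moments sum to $I$. Hence $\sigma_g^4\le\xi^2$ and
\[
\E g(Z)^4=3\sum_i\E_{P_i}^\tE\norm{G^{-1/2}A_{P_i}^\tE}^4\le3\xi^2d\le3 .
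\]
By (T1), with probability at least $1-3\delta$, the event $\mathcal E$ holds and
\begin{equation}\label{eq:fg}
f(X)^2\lesssim\Psi(G,\tE),\qquad g(X)^2\lesssim1+\xi\log(1/\delta)\lesssim\sqrt{\log(1/\delta)}.
\end{equation}
We now fix data for which this is the case.

\emph{Step 3 (nonlinear remainder).} Let $\theta_t=\tE+tu$. By \eqref{eq:grad}, Taylor's formula and \eqref{eq:deriv}, for every $v$,
\[
\ip v{\nabla L(\theta^\circ)}=\int_0^1(1-t)\sum_i\E_{P_i}^{\theta_t}\big[\ip u{A_{P_i}^{\theta_t}}^2\ip v{A_{P_i}^{\theta_t}}\big]\,dt .
\]
By Cauchy--Schwarz, Lemma~\ref{lem:adv} and \eqref{eq:stab}, the sum is at most
\[
\Big(\sum_i\E_{P_i}^{\theta_t}\ip u{A_{P_i}^{\theta_t}}^4\Big)^{1/2}\Big(\sum_i\norm v^2_{\cH_{P_i}(\theta_t)}\Big)^{1/2}\le9e^{16}g(X)^2\norm v_G
\]
in absolute value. Thus $\norm{\nabla L(\theta^\circ)}_{G^{-1}}\lesssim\sqrt{\log(1/\delta)}$.

\emph{Step 4 (conclusion).} On the feasible ball, $\nabla^2L\succeq e^{-18}G$. Since $\theta^\circ$ is feasible, the optimality of $\that$ gives
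\[
e^{-18}\norm{\that-\theta^\circ}_G^2\le\ip{\nabla L(\that)-\nabla L(\theta^\circ)}{\that-\theta^\circ}\le-\ip{\nabla L(\theta^\circ)}{\that-\theta^\circ}.
\]
So $\norm{\that-\theta^\circ}_G\lesssim\sqrt{\log(1/\delta)}$, and by \eqref{eq:fg},
\[
\max_P\norm{\that-\tE}_{\cH_P(\tE)}\le f(X)+\sigma_f\norm{\that-\theta^\circ}_G\lesssim\sqrt{\Psi(G,\tE)} .
\]
Finally, \eqref{eq:kl} and \eqref{eq:stab} give $\subopt(\that,P)\le\frac12e^{18}\norm{\that-\tE}^2_{\cH_P(\tE)}$.
\end{proof}

\section{Proofs of Section~\ref{sec:sel}}\label{app:sel}

At any fixed parameter, the first-order condition for a maximizer $w^{\mathrm D}$ of $\log\det\cH_w$ reads
\begin{equation}\label{eq:kw}
\tr(\cH_{w^{\mathrm D}}^{-1}\cH_P)\le d\qquad\text{for all }P\in\cP .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:rho}]
For a design $w$, let $W_P=\cH_w^{-1/2}\cH_P\cH_w^{-1/2}$.

\emph{Step 1 (general bounds).} Since $\sum_Pw_PW_P=I$, we have $\E\max_PZ^\top W_PZ\ge d$. For the upper bound, let $w$ be the average of $w^{\mathrm D}$ and the uniform design. Then $\tr W_P\le2d$ and $\norm{W_P}\le\gamma:=2\min\{d,K\}$. The function $z\mapsto\norm z_{W_P}$ is $\sqrt\gamma$-Lipschitz, with Gaussian mean at most $\sqrt{2d}$. Gaussian concentration and a union bound give $\E\max_PZ^\top W_PZ\lesssim d+\gamma\log K$. This expectation is also at most $\gamma d$. Hence $\rho\lesssim\bar\rho$.

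In the examples below, $H=1$ and each $P$ starts at its own state. Then $\cH_P(0)$ is the covariance of the feature of a uniformly random action at that state.

\emph{Step 2 (case $K\le d$).} Split the coordinates into $K$ nonempty blocks. Give the state of $P$ actions with features $\pm B_\phi e_j$ for $j$ in its block, and pad with zero features. Then $\cH_P(0)$ is a multiple of the block projector $\Pi_P$, so $W_P=\Pi_P/w_P$. Some $w_P$ is at most $1/K$, and at least half are at most $2/K$. The expected maximum of $\lceil K/2\rceil$ independent $\chi_1^2$ variables is $\gtrsim\log K$. With Step~1, this gives $\rho(0)\gtrsim d+K\log(K/\delta)$, as required.

\emph{Step 3 (case $K>d$).} Adding copies of states does not change $\rho$. So Step~2 gives a family with $\rho(0)\gtrsim d\log(d/\delta)$. Let $s=\min\{d,1+\lfloor\log_2(K/d)\rfloor\}$. Since $\min\{d,\log K\}\le\log d+s$, it remains to find a family with $\rho(0)\gtrsim ds$.

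Form $\lfloor d/s\rfloor$ blocks of size $s$, and make the remaining coordinates singleton blocks. For each block, take all unit vectors $x$ supported on it whose entries there have equal magnitude, up to a global sign. Give each $x$ a state with two actions of features $\pm B_\phi x$. This uses at most $d2^{s-1}\le K$ states, and we add copies to reach $K$. By scale invariance, assume $\cH_x=xx^\top$.

Under any design, some block $\mathcal B$ of size $s$ has weight at most $2s/d$. For $j\in\mathcal B$ we get $(\cH_w)_{jj}\le2/d$, so the coordinate $y_j$ of $y=\cH_w^{-1/2}Z$ has variance $(\cH_w^{-1})_{jj}\ge d/2$. Therefore
\[
\E\max_x\ip xy^2\ge\frac1s\Big(\sum_{j\in\mathcal B}\E|y_j|\Big)^2\ge\frac{ds}\pi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
At $\tb$, the matrices $\cH_w^{-1/2}\cH_{Q_k}\cH_w^{-1/2}$ have mean $I$. By \eqref{eq:kw}, their norms are at most $3d$. By (T3), the failure probability is at most $de^{-n_1/(24d)}\le1/2$.
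\end{proof}

\section{Proofs of Section~\ref{sec:transfer}}\label{app:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1 (monotonicity).} If $G\succeq tG'$, then $\Psi(G,\theta)\le\Psi(G',\theta)/t$. For the expectation in $\Psi$, write a $\mathcal N(0,(tG')^{-1})$ vector as a $\mathcal N(0,G^{-1})$ vector plus an independent centered Gaussian, and apply Jensen's inequality. For the other term the claim is immediate. If $R\norm{\theta-\theta'}\le1$, then \eqref{eq:stab} gives $\Psi(G,\theta)\le e\Psi(G,\theta')$, and hence $\rho(\theta)\le e^2\rho(\theta')$.

\emph{Step 2 (error bound).} Condition on the warm-up data and the chosen dynamics, and assume the event of Lemma~\ref{lem:pilot}. The second phase has $N=n_1m$ independent trajectories. By \eqref{eq:round} and \eqref{eq:stab}, their information at $\tE$ satisfies
\[
G\succeq\frac N{6e}\big(\cH_{w^\star}(\tb)+\cH_{w^0}(\tb)\big).
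\]
Since $d_\star\ge d$, both \eqref{W1} and \eqref{W2} imply $m\lambda\ge64R^2(d+\log(1/\delta))$. As $n_1\ge n_0$, we get $\lambda_{\min}(G)\ge m\lambda/(6e^2)\ge R^2(d+\log(1/\delta))$. So Lemma~\ref{lem:est} applies. By Step~1,
\[
\Psi(G,\tE)\le\frac{6e^2}N\Psi(\cH_{w^\star}(\tb),\tb)\le\frac{12e^4}N\rho(\tE).
\]
Together with $N\ge nm/2$ and Proposition~\ref{prop:rho}, this proves both bounds. The total failure probability is at most $4\delta$.

\emph{Step 3 (number of rounds).} Lemma~\ref{lem:adv} gives $d\lambda\le n_0H^2B_\phi^2$. If $m\le d_\star H^2$, then \eqref{W1} gives $\lambda\ge80(H+1)^2B_\phi^2\log(3d)$. Hence $n_0\ge80d\log(3d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=nm$. We allow the learner to choose new dynamics $P_i$ for each trajectory, which only helps it. It suffices to prove the claim for all large $N$ along an arbitrary sequence of learners. In this proof, $\cH_P$, $\Psi$ and $\rho$ are evaluated at $\theta_0$, and asymptotic notation may depend on the instance. Let $|y|=\max_P\norm y_{\cH_P}$, which is a norm. Let $\bar w$ be the uniform design and $\hat w$ the empirical design of the learner. Draw
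\[
\tE=\theta_0+Y/\sqrt N,\qquad Y\sim\mathcal N(0,\cH_{\bar w}^{-1}).
\]
The trajectory laws are defined for all parameters, and $\pr(\tE\notin O)\to0$.

\emph{Step 1 (Gaussian posterior).} The learner's choices contribute factors to the likelihood that do not depend on the parameter. So the log-likelihood of $y$ is $l(y)=\sum_i\log p_{P_i}^{\theta_0+y/\sqrt N}(\tau_i)$, up to a constant. There are finitely many pairs $(P,\tau)$, and each log-probability is smooth. Hence, uniformly over the data and over $\norm y\le t$ for fixed $t$,
\[
l(y)-l(0)=\ip yS-\tfrac12y^\top\hat\cH y+O(N^{-1/2}),
\]
where $S=N^{-1/2}\sum_iA_{P_i}^{\theta_0}(\tau_i)$ and $\hat\cH=-N^{-1}\sum_i\nabla^2\log p_{P_i}^{\theta_0}(\tau_i)$.

Given $Y$ in a bounded set, the past and $P_i$, the mean of $A_{P_i}^{\theta_0}(\tau_i)$ is $O(N^{-1/2})$. By the Fisher information identity, the mean of $-\nabla^2\log p_{P_i}^{\theta_0}(\tau_i)$ is $\cH_{P_i}+O(N^{-1/2})$. These variables are bounded, so Chebyshev's inequality for martingales gives $S=O_\pr(1)$ and $\hat\cH=\cH_{\hat w}+o_\pr(1)$.

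Put $\Gamma=\cH_{\hat w}+\cH_{\bar w}$. On the ball $\norm y\le t$, the log-densities of the posterior of $Y$ and of $\mathcal N(\Gamma^{-1}S,\Gamma^{-1})$ differ by a constant plus a uniform $o_\pr(1)$. The posterior mass outside the ball has mean $\pr(\norm Y>t)$. The Gaussian mass outside it is also small in probability for large $t$, uniformly in $N$, because $\Gamma\succeq\cH_{\bar w}$ and $S=O_\pr(1)$. Letting $N\to\infty$ and then $t\to\infty$, the total variation distance between the two laws tends to $0$ in probability.

\emph{Step 2 (Gaussian quantile).} Fix $\Gamma$. Let $f(z)=|\Gamma^{-1/2}z|$, and let $\mathsf m$ be the median of $f(Z)$. For some unit $v$ we have $f(z)\ge\sigma_f|\ip vz|$ for all $z$. Thus $\mathsf m\gtrsim\sigma_f$, and Gaussian concentration gives $\E f(Z)^2\lesssim\mathsf m^2$. Since $\delta\le1/4$,
\[
\pr(f(Z)\ge\mathsf m)\ge2\delta,\qquad
\pr\big(f(Z)\ge\tfrac12\sigma_f\sqrt{\log(1/\delta)}\big)\ge\pr\big(|Z_1|\ge\tfrac12\sqrt{\log(1/\delta)}\big)\ge2\delta .
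\]
The larger of the two thresholds has square $\gtrsim\Psi(\Gamma)$. As $\Gamma/2$ is the information of a design, $\Psi(\Gamma)\ge\rho/2$. So $\pr(f(Z)^2\ge c_1\rho)\ge2\delta$ for an absolute $c_1>0$. By Step~1 and (T4), every estimator $\that$ satisfies
\begin{equation}\label{eq:bayes}
\pr\big(N|\that-\tE|^2\ge c_1\rho\big)\ge2\delta-o(1).
\end{equation}

\emph{Step 3 (from rewards to parameters).} Let $\that$ minimize $\max_P\hel(p_P^{\hat r},p_P^\theta)$ over $\theta\in\Theta$, and let $c=c_1/(64e)$. Suppose that $\tE\in\Theta$, $R\norm{\tE-\theta_0}\le1$ and $\Err(\hat r)<c\rho/N$. By \eqref{eq:kl} and the triangle inequality, $\max_P\hel_P^2(\that,\tE)<4c\rho/N$. With $a=R\norm{\that-\tE}$, Lemma~\ref{lem:hel} and \eqref{eq:stab} give
\[
N|\that-\tE|^2<16e(1+a)^2c\rho .
\]
Since $1+a\le b$, this forces $a\le1$ for large $N$, and then $N|\that-\tE|^2<c_1\rho$. By \eqref{eq:bayes}, the event that $\tE\in O$ and $\Err(\hat r)\ge c\rho/N$ has probability at least $2\delta-o(1)$. This exceeds $\delta$ for large $N$, so some $\tE\in O$ satisfies the claim.
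\end{proof}

\section{Proofs of Section~\ref{sec:global}}\label{app:global}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
If $\kappa=0$, the claimed bound is $\gtrsim b$, and $\Err(0)\le b$ by \eqref{eq:ratio} and \eqref{eq:kl}. So let $\kappa\ge1$. There are $J$ stages, and the sizes of their active sets sum to at most $2K$. The number of rounds is therefore at most $n/2+4K\le n$. By the choice of $\eps$,
\begin{equation}\label{eq:eps}
\alpha\le\eps,\qquad\kappa\eps\ge1,\qquad d\alpha/\eps\le\kappa^2\eps^2 .
\end{equation}

\emph{Step 1 (pooled fit).} Each stage has between $nm/(4J)$ and $nm$ training trajectories, spread evenly over $\cQ$. Apply Lemma~\ref{lem:mle} conditionally on the earlier stages, at level $\delta/(2J)$. With probability at least $1-\delta/2$, every stage satisfies
\begin{equation}\label{eq:pool}
\frac1{|\cQ|}\sum_{P\in\cQ}\hel_P^2(\tb,\tE)\le\alpha .
\end{equation}
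Fix a stage and condition on the past and on training data satisfying \eqref{eq:pool}. For $P\in\cQ$, the definition of $M_P$ gives $\norm Y^2\le1/(4\eps)$. By Lemma~\ref{lem:adv},
\[
\mu_P:=\E_P^\tE Y=M_P^{-1/2}\big(\phi_P(\tE)-\phi_P(\tb)\big),\qquad\E_P^\tb Y=0 .
\]
Let $W_P=\E_P^\tb YY^\top=M_P^{-1/2}\cH_P(\tb)M_P^{-1/2}\preceq I$. Since $M_P\succeq(\eps/\alpha)\bar\cH+4R^2\eps I$, the average of $\tr W_P$ over $\cQ$ is at most $d\alpha/\eps$. Call $P$ \emph{good} if $\hel_P^2(\tb,\tE)\le4\eps$ and $\tr W_P\le4\kappa^2\eps^2$. By \eqref{eq:eps}, \eqref{eq:pool} and Markov's inequality, at least $\lceil|\cQ|/2\rceil$ dynamics are good. Call $P$ \emph{bad} if $\norm{\mu_P}>250\sqrt\eps$.

\emph{Step 2 (good dynamics pass).} Let $P$ be good, $p=p_P^\tE$ and $q=p_P^\tb$. Write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. By Cauchy--Schwarz and $W_P\preceq I$,
\[
\norm{\mu_P}\le2\hel(p,q)+\frac{\hel^2(p,q)}{2\sqrt\eps}\le6\sqrt\eps .
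\]
Let $\Sigma=\E_P^\tE YY^\top$. Since $p\le2q+2(\sqrt p-\sqrt q)^2$, we have $\Sigma\preceq2W_P+F$ for some $F\succeq0$ with $\tr F\le2$. As $\norm{W_P}_F^2\le\tr W_P$, this gives $\norm\Sigma_F\le6\kappa\eps$ and $\tr\Sigma\le10\kappa^2\eps^2$. The blocks are independent, and $\E\bar Y\bar Y^\top\preceq\mu_P\mu_P^\top+\Sigma/\kappa$. Hence
\[
\big(\E\ip{\bar Y}{\bar Y'}^2\big)^{1/2}=\norm{\E\bar Y\bar Y^\top}_F\le42\eps,\qquad
\E\norm{\bar Y}^2\le36\eps+10\kappa\eps^2\le46\kappa^2\eps^3 .
\]
So $\E|\mathsf T|\le49\eps$, and $\pr(\mathsf T>5\cdot10^4\eps)<0.001$.

\emph{Step 3 (bad dynamics fail).} For fixed $v\ne0$, apply (T5) to the $\kappa$ variables $\frac12-\sqrt\eps\ip vY/\norm v\in[0,1]$ of a block. With probability at least $1/13$,
\[
\ip v{\bar Y}\ge\ip v{\mu_P}-\frac{\norm v}{\kappa\sqrt\eps}.
\]
This is trivial for $v=0$. Use it for the first block with $v=\mu_P$. Then, conditionally on that block, use it for the second with $v=\bar Y$. If $P$ is bad, then with probability at least $1/169>0.005$,
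\[
\mathsf T\ge\ip{\bar Y}{\mu_P}\ge\norm{\mu_P}^2-\sqrt\eps\,\norm{\mu_P}>5\cdot10^4\eps .
\]
At most $2K$ scores are computed in total. By Hoeffding's inequality, each deviates from its mean by $0.002$ in a given direction with probability at most $\delta/(4K)$. So, outside a further event of probability $\delta/2$, good dynamics score below $0.003$ and bad ones above $0.003$ in all stages. By Step~1, no dynamics is then bad at the stage in which it is retired.

\emph{Step 4 (the expert is feasible).} Consider $P$ at that stage, so that $\norm{\mu_P}\le250\sqrt\eps$. This is the second constraint in the last line of the algorithm. Let $u=\tE-\tb$ and $x=\norm u_{M_P}$. Lemma~\ref{lem:hel} and \eqref{eq:pool} give
\[
\norm u^2_{\cH_P(\tb)}\le bD_P(\tb,\tE)\le bx\norm{\mu_P},\qquad
\norm u^2_{\bar\cH}\le4b^2\alpha .
\]
Also $R\norm u\le b$. Thus $x^2\le bx\norm{\mu_P}+8b^2\eps$, and $x\le b(\norm{\mu_P}+3\sqrt\eps)\le253b\sqrt\eps$. This is the first constraint.

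\emph{Step 5 (conclusion).} Both $\that$ and $\tE$ satisfy all the constraints. For every $P$, the triangle inequality gives
\[
\subopt(\that,P)\le D_P(\that,\tE)\le\norm{\that-\tE}_{M_P}\,\norm{\phi_P(\that)-\phi_P(\tE)}_{M_P^{-1}}\le506\cdot500\,b\eps .
\]
With $\iota=\log(2K)\log(4bKnm/\delta)$, we have $\alpha\lesssim d\iota/(nm)$ and $1/\kappa\lesssim K\iota/(nm)$. Therefore $\eps\lesssim(d+K+(dK)^{2/3})\iota/(nm)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:needle}]
Let $N=nm$, $q=\min\{1,K/(8N)\}$ and $\gamma=\eta B_\phi B_\theta/8\ge\log K$.

\emph{Step 1 (construction).} In dimension $\lceil16\log K\rceil$, there are unit vectors $z_1,\dots,z_K$ with $\ip{z_i}{z_j}\le1/2$ for $i\ne j$. Indeed, a pair of normalized random sign vectors violates this with probability at most $K^{-2}$, by Hoeffding's inequality. Take states $x_0,\dots,x_K$ and actions $\{0,1\}$. The dynamics $P^i$ start at $x_i$ with probability $q$, and otherwise at $x_0$. For $i,j\ge1$, set
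\[
\phi(x_i,1)=\frac{B_\phi}{\sqrt2}(z_i,1),\qquad\theta^j=\frac{B_\theta}{\sqrt2}\Big(z_j,-\frac34\Big)\in\Theta,
\]
and let all other features vanish. Then $\eta\ip{\theta^j}{\phi(x_i,1)}$ equals $\gamma$ for $i=j$ and is at most $-\gamma$ otherwise. So expert $j$ plays action $0$ at $x_j$, and action $1$ at each $x_i$ with $i\notin\{0,j\}$, with probability at most $e^{-\gamma}\le1/K$.

\emph{Step 2 (the index is hard to find).} Say that the output \emph{fits} $j$ if its policy gives action $1$ probability above $1/2$ at $x_j$, and below $1/2$ at every $x_i$ with $i\notin\{0,j\}$. An output fits at most one index. Consider a reference expert that plays uniformly at $x_0$ and plays $0$ elsewhere. Let $N_j$ be the expected number of trajectories that the learner requests from $P^j$ against this expert, so that $\sum_jN_j=N$. Couple the runs against the reference expert and expert $j$ until they first differ. They differ with probability at most $qN_j+qN/K$. Averaging over $j$, the probability of fitting $j$ against expert $j$ is at most $1/K+2qN/K\le5/16$. Fix a $j$ for which it is at most $5/16$.

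\emph{Step 3 (cost of a miss).} If the output does not fit $j$, then at some $x_i$ its policy puts mass at least $1/2$ on an action of expert probability at most $e^{-\gamma}$. The KL divergence at that state is at least $\gamma/2-\log2\ge\gamma/4$. By \eqref{eq:kl}, in the original units, $\subopt(\hat r,P^i)\ge q\gamma/(4\eta)=qB_\phi B_\theta/32$.
\end{proof}

\end{document}
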